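\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\providecommand{\bo}{\mathbf}
\providecommand{\bs}{\boldsymbol}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The breakdown point of the robust graphical lasso from a single comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse precision matrix can be estimated from contaminated data by running the graphical lasso on a robust covariance matrix. \"Ollerer and Croux proved that, under cellwise contamination, this estimator cannot break down before the covariance matrix explodes. In this paper, we derive their theorem from one comparison of two values of the objective function. The comparison bounds all eigenvalues from above and from below at once, and it also shows that the estimator exists. No first order condition, duality or eigenvalue inequality for sums or products of matrices is needed. The same argument, with the ridge estimator as the point of comparison, gives the exact breakdown point, also when the regularization parameter is selected from the data.
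\end{abstract}

\section{Introduction}
\label{sec:intro}

For multivariate normal data, the zeros of the precision matrix show which pairs of variables are conditionally independent. A standard way to estimate this matrix is the graphical lasso (GLASSO) \citep{Banerjee,Friedman}, which remains available when there are more variables than observations. Its usual input, the sample covariance matrix, can be ruined by one outlier. Moreover, if outliers hit individual cells of the data matrix \citep{Alqallaf}, there may be no clean observation left. For this situation, \citet{OC} and \citet{Tarr} supply the GLASSO with a covariance matrix built from robust pairwise estimates.

The main theorem of \citet[Theorem~5.2 of the arXiv version]{OC} justifies this approach: the breakdown point of the resulting precision matrix estimator is at least the explosion breakdown point of its input. \citet{Loh} build on this analysis. To prove the theorem, one has to keep the eigenvalues of the estimate away from both zero and infinity, uniformly over bounded inputs.

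The original proof treats the two ends of the spectrum separately. For the smallest eigenvalue, it combines the subdifferential first order condition with eigenvalue inequalities for products and sums of matrices. For the largest eigenvalue, it compares the estimate with the identity matrix. That the solution is positive definite is quoted from \citet{Banerjee}.

The shortest earlier route that we know goes through the eigenvalue bounds of \citet[Theorem~1]{Banerjee} and \citet[Proposition~3.1]{Lu}. The theorem follows directly from them, so the work lies in their proof. Lu writes the problem in max-min form and takes a saddle point. He obtains the lower bound from the stationarity equation and a norm bound on the dual variable, and the upper bound from complementarity.

Eigenvalue bounds also occur in existence proofs. \citet[Lemma~3]{Hsieh} bound the level sets of a more general objective function for a fixed input, beginning with the largest eigenvalue. \citet[Propositions~1 and~3]{Carter} bounds the unpenalized likelihood eigenvalue by eigenvalue. For diagonal penalties, he drops the data term and applies Hadamard's inequality. \citet{Nikai} obtain two-sided bounds under contamination for another estimator, the $\gamma$-lasso with a trace penalty.

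In this paper, we show that a comparison with a multiple of the identity matrix is enough for the whole theorem. In their comparison, \citet{OC} bound the determinant and the penalty in terms of the largest eigenvalue, which discards all information on the smallest one. We keep the determinant and bound the penalty by the trace. What remains is a sum with one term $t-\log t$ for each rescaled eigenvalue $t$, and this term grows without bound both as $t\to0$ and as $t\to\infty$. The second argument, and with it all convex analysis, becomes unnecessary. Controlling a spectrum through $\tr\bo A-\log\det\bo A$ is itself a classical device \citep[see e.g.][]{Byrd,Zhang}.

The estimator is defined in Section~\ref{sec:def}. Section~\ref{sec:BP} contains the complete proof of the theorem. Section~\ref{sec:rho}, which that proof does not use, gives the converse and covers data-driven regularization. We close with some remarks in Section~\ref{sec:conclusion}.

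\section{Robust, sparse precision matrix estimation}
\label{sec:def}

For a symmetric $p\times p$ matrix $\bo A$, let $\lambda_1(\bo A)\geq\ldots\geq\lambda_p(\bo A)$ be its eigenvalues. We write $\bo A\succ0$ if $\bo A$ is symmetric and positive definite, and $\bo A\preceq\bo B$ if $\bo B-\bo A$ is positive semidefinite. Given a symmetric matrix $\bo S\succeq0$ and a regularization parameter $\rho>0$, the penalized negative log-likelihood of $\bs\Theta=(\theta_{jk})\succ0$ is
\begin{align}
\label{eq:L}
L_{\bo S}(\bs\Theta)=-\log\det\bs\Theta+\tr(\bo S\bs\Theta)+\rho\sum_{j,k=1}^p|\theta_{jk}|.
\end{align}
Let $\bo S(\cdot)$ be any covariance estimator that maps data $\bo X\in\mathbb{R}^{n\times p}$ to a positive semidefinite matrix. The precision matrix estimator of \citet{OC} is
\begin{align}
\label{eq:est}
\hat{\bs\Theta}_{\bo S}(\bo X)=\argmin_{\bs\Theta\succ0}L_{\bo S(\bo X)}(\bs\Theta).
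\end{align}
The matrix $\bo S(\bo X)$ may be singular, and $p$ may exceed $n$. We prove below that the minimum is attained. The minimizer is unique by strict convexity, but our arguments do not use this. As in the original theorem, $\rho>0$ is fixed throughout Section~\ref{sec:BP}.

\section{Breakdown point}
\label{sec:BP}

We use the definitions of \citet{OC}. Let $\bo X^m$ range over all $n\times p$ matrices that differ from $\bo X$ in at most $m$ cells of each column. Note that $\bo X$ is one of them. For $\bo A,\bo B\succ0$, put
\begin{align*}
D(\bo A,\bo B)=\max\{|\lambda_1(\bo A)-\lambda_1(\bo B)|,\,|\lambda_p(\bo A)^{-1}-\lambda_p(\bo B)^{-1}|\}.
\end{align*}
Under cellwise contamination, the \textit{breakdown point} of $\hat{\bs\Theta}_{\bo S}$ and the \textit{explosion breakdown point} of $\bo S$ are
\begin{align}
\label{eq:BP}
\epsilon_n(\hat{\bs\Theta}_{\bo S},\bo X)&=\min_{m=1,\ldots,n}\Big\{\frac mn:\ \sup_{\bo X^m}D(\hat{\bs\Theta}_{\bo S}(\bo X),\hat{\bs\Theta}_{\bo S}(\bo X^m))=\infty\Big\},\\
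\label{eq:expBP}
\epsilon_n^+(\bo S,\bo X)&=\min_{m=1,\ldots,n}\Big\{\frac mn:\ \sup_{\bo X^m}|\lambda_1(\bo S(\bo X))-\lambda_1(\bo S(\bo X^m))|=\infty\Big\},
\end{align}
with $\min\emptyset=\infty$.

Apart from the spectral theorem, the eigenvalue bounds rest on one fact about numbers $t_1,\ldots,t_p>0$:
\begin{align}
\label{eq:scalar}
\sum_{j=1}^p(t_j-\log t_j)\leq c\qquad\Longrightarrow\qquad e^{-c}\leq t_j\leq2c\quad\text{for all }j.
\end{align}
Indeed, $\log t\leq t/2$ gives $t-\log t\geq\max\{t/2,-\log t\}>0$ for all $t>0$. Every term of the sum is therefore at most $c$, and so are $t_j/2$ and $-\log t_j$.

\begin{lemma}
\label{lem}
Let $\bo S\succeq0$ with $\lambda_1(\bo S)\leq M$, and put $c=p+pM/\rho$. If $\bs\Theta\succ0$ satisfies $L_{\bo S}(\bs\Theta)\leq L_{\bo S}(\bo I_p/\rho)$, then all its eigenvalues lie in $[e^{-c}/\rho,\,2c/\rho]$.
\end{lemma}

\begin{proof}
Let $\bo u_1,\ldots,\bo u_p$ be orthonormal eigenvectors of $\bs\Theta$, ordered as its eigenvalues. Then $\tr(\bo S\bs\Theta)=\sum_j\lambda_j(\bs\Theta)\,\bo u_j^\top\bo S\bo u_j\geq0$. Also $\sum_{j,k}|\theta_{jk}|\geq\tr\bs\Theta$. With $t_j=\rho\lambda_j(\bs\Theta)$, we get
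\begin{align*}
\sum_{j=1}^p(t_j-\log t_j)&=\rho\tr\bs\Theta-\log\det\bs\Theta-p\log\rho\\
&\leq L_{\bo S}(\bs\Theta)-p\log\rho\ \leq\ L_{\bo S}(\bo I_p/\rho)-p\log\rho\ =\ p+\frac{\tr\bo S}{\rho}\ \leq\ c,
\end{align*}
and (\ref{eq:scalar}) applies.
\end{proof}

The lemma also shows that the estimator (\ref{eq:est}) exists. The symmetric matrices with all eigenvalues in $[e^{-c}/\rho,2c/\rho]$ form a compact set, on which $L_{\bo S}$ is continuous and attains a minimum. This set contains $\bo I_p/\rho$, and outside it $L_{\bo S}$ exceeds $L_{\bo S}(\bo I_p/\rho)$. Hence the minimum is global.

The theorem now follows because the interval depends on $\bo S$ only through $M$.

\begin{theorem}[\citealp{OC}]
\label{thm}
For every positive semidefinite covariance estimator $\bo S$, every $\rho>0$ and every $\bo X\in\mathbb{R}^{n\times p}$,
\begin{align*}
\epsilon_n(\hat{\bs\Theta}_{\bo S},\bo X)\geq\epsilon_n^+(\bo S,\bo X).
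\end{align*}
\end{theorem}

\begin{proof}
Let $m\in\{1,\ldots,n\}$ with $m/n<\epsilon_n^+(\bo S,\bo X)$. By (\ref{eq:expBP}), $M=\sup_{\bo X^m}\lambda_1(\bo S(\bo X^m))$ is finite. A minimizer does at least as well as $\bo I_p/\rho$, so Lemma~\ref{lem} applies with the same $c$ to every $\hat{\bs\Theta}_{\bo S}(\bo X^m)$, including $\hat{\bs\Theta}_{\bo S}(\bo X)$. Thus, the supremum in (\ref{eq:BP}) is at most $\max\{2c/\rho,\,\rho e^c\}<\infty$.
\end{proof}

\section{Exact breakdown point and selection of $\rho$}
\label{sec:rho}

In practice, $\rho$ is selected from the data, for instance by cross validation, and outliers can influence it. This calls for a bound whose constants depend neither on $\bo S$ nor on $\rho$. We obtain one by replacing $\bo I_p/\rho$ with the ridge estimator $(\bo S+\rho\bo I_p)^{-1}$. \citet[proof of Proposition~3.1]{Lu} uses the matrices $(\bo S+\tau\rho\bo I_p)^{-1}$, $0<\tau<1$, in a similar way to bound the $L_1$-norm of the solution. We take $\tau=1$ and bound the likelihood term instead.

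\begin{proposition}
\label{prop}
Let $\bo S\succeq0$ and $\rho>0$, and let $\hat{\bs\Theta}$ minimize $L_{\bo S}$. Then
\begin{align}
\label{eq:ridge}
e^{-p^2}(\bo S+\rho\bo I_p)^{-1}\preceq\hat{\bs\Theta}\preceq2p^2(\bo S+\rho\bo I_p)^{-1}.
\end{align}
Consequently, if (\ref{eq:est}) is computed with an arbitrary selection rule $\rho(\cdot)>0$, the supremum in (\ref{eq:BP}) is infinite if and only if
\begin{align}
\label{eq:crit}
\sup_{\bo X^m}\,[\lambda_1(\bo S(\bo X^m))+\rho(\bo X^m)]=\infty\quad\text{or}\quad\inf_{\bo X^m}\,[\lambda_p(\bo S(\bo X^m))+\rho(\bo X^m)]=0.
\end{align}
\end{proposition}

\begin{proof}
Put $\bo W=\bo S+\rho\bo I_p$. A matrix $\bs\Theta\succ0$ has a positive diagonal, so (\ref{eq:L}) can be written as
\begin{align*}
L_{\bo S}(\bs\Theta)=-\log\det\bs\Theta+\tr(\bo W\bs\Theta)+\rho\sum_{j\neq k}|\theta_{jk}|.
\end{align*}
The symmetric matrix $\rho\bo W^{-1}$ has its eigenvalues in $(0,1]$, and hence its elements in $[-1,1]$. The eigenvalues $t_1,\ldots,t_p$ of $\bo W^{1/2}\hat{\bs\Theta}\bo W^{1/2}\succ0$ therefore satisfy
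\begin{align*}
\sum_{j=1}^p(t_j-\log t_j)&\leq L_{\bo S}(\hat{\bs\Theta})-\log\det\bo W\\
&\leq L_{\bo S}(\bo W^{-1})-\log\det\bo W=p+\sum_{j\neq k}|(\rho\bo W^{-1})_{jk}|\leq p^2.
\end{align*}
By (\ref{eq:scalar}), $e^{-p^2}\bo I_p\preceq\bo W^{1/2}\hat{\bs\Theta}\bo W^{1/2}\preceq2p^2\bo I_p$. Multiplying by $\bo W^{-1/2}$ from the left and from the right gives (\ref{eq:ridge}).

Minimizing and maximizing the quadratic forms in (\ref{eq:ridge}) over unit vectors shows that
\begin{align*}
\lambda_p(\hat{\bs\Theta})\,(\lambda_1(\bo S)+\rho)\qquad\text{and}\qquad\lambda_1(\hat{\bs\Theta})\,(\lambda_p(\bo S)+\rho)
\end{align*}
both lie in $[e^{-p^2},2p^2]$. Thus, the first condition in (\ref{eq:crit}) holds exactly when $\lambda_p(\hat{\bs\Theta}_{\bo S}(\bo X^m))^{-1}$ is unbounded over $\bo X^m$, and the second exactly when $\lambda_1(\hat{\bs\Theta}_{\bo S}(\bo X^m))$ is unbounded. The claim follows from the definition of $D$.
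\end{proof}

For a fixed $\rho>0$, the second condition in (\ref{eq:crit}) never holds, and the first one says that $\bo S$ explodes. Theorem~\ref{thm} therefore always holds with equality:
\begin{align*}
\epsilon_n(\hat{\bs\Theta}_{\bo S},\bo X)=\epsilon_n^+(\bo S,\bo X).
\end{align*}
The inequality `$\leq$' can also be read off from the identity $(\hat{\bs\Theta}^{-1})_{jj}=(\bo S)_{jj}+\rho$, which \citet{Banerjee} derive by duality. \citet[Section~2.4.2]{Nikai} use that identity to show that one added observation breaks down the classical GLASSO.

\section{Conclusions}
\label{sec:conclusion}

We have proved the theorem of \citet{OC} under its original assumptions in three steps: (i) compare the estimate with $\bo I_p/\rho$, (ii) drop the data term and the off-diagonal penalty, which are nonnegative, and (iii) read off both eigenvalue bounds from the function $t-\log t$. The constants are cruder than those of the duality approach, which places the eigenvalues in $[(\lambda_1(\bo S)+\rho p)^{-1},\,p/\rho]$ \citep{Banerjee,Lu}. This has no effect on the breakdown point, which depends only on whether the bounds are finite.

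Since no optimality condition is used, the proof of Theorem~\ref{thm} applies to every positive definite estimate whose objective value does not exceed that of $\bo I_p/\rho$. This includes the output of a descent algorithm started at $\bo I_p/\rho$ and stopped at any iteration. For such estimates, the proof is also unchanged if the off-diagonal part of the penalty is replaced by any nonnegative function that vanishes on diagonal matrices, convex or not.

\end{document}
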